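# Joint Training Provably Fails on Over-parameterized Neural Networks That Either Layer Alone Can Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for over-parameterized two-layer ReLU networks treat a trainable output layer as harmless, because it adds a positive semidefinite term to the Gram matrix. We show that it can be the sole cause of failure. We construct six unit-norm inputs with bounded labels whose limiting Gram matrix has an arbitrarily small least eigenvalue $\lambda_0>0$. From the standard random initialization, gradient flow on the first layer reaches zero loss at every width above a *constant*. Gradient flow on the output layer does so at every width above $O(1/\lambda_0)$. Gradient flow on both layers converges to a point of *constant loss* at all widths between $\lambda_0^{-2}$ and $\lambda_0^{-4}$, up to logarithmic factors, for every fixed ratio of the two learning rates.

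Du, Zhai, Póczos and Singh proved that joint training succeeds at width $\tilde O(\lambda_0^{-4})$. Their exponent is therefore optimal even on data that are easy for each layer separately, and our gap is the largest possible up to logarithms.

## 1 Introduction

Du et al. (2019) explained why randomly initialized gradient methods fit the training data of a wide two-layer network. They considered

$$f(W,a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad L=\frac12\sum_{i=1}^n\big(y_i-f(W,a,x_i)\big)^2,$$

with $\sigma(s)=\max\{s,0\}$ and independent initial weights $w_r\sim N(0,I)$, $a_r\sim\mathrm{unif}\{-1,1\}$. Their guarantees depend on the least eigenvalue $\lambda_0$ of the matrix

$$H^\infty_{ij}=\mathbb E_{w\sim N(0,I)}\big[x_i^\top x_j\,\mathbb I\{w^\top x_i\ge0,\ w^\top x_j\ge0\}\big].$$

For unit-norm inputs and bounded labels, gradient flow satisfies $L(t)\le e^{-\lambda_0t}L(0)$ with probability $1-\delta$ in two cases:

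- the first layer is trained and $m=\Omega\big(n^6/(\lambda_0^4\delta^3)\big)$ (their Theorem 3.2);
- both layers are trained and $m=\Omega\big(n^6\log(m/\delta)/(\lambda_0^4\delta^3)\big)$ (their Theorem 3.3).

They also note that training only the output layer is a convex problem.

The two theorems have essentially the same proof. The output layer adds a positive semidefinite matrix $G(t)$ to the Gram matrix that drives the predictions, and the proof discards it. This suggests that joint training is never harder than training one layer. If so, their bound for joint training could be improved on every data set where a single layer needs few neurons.

In this paper we show that no such improvement is possible. Define the *critical width* of a procedure as the least $m_1$ such that, at every width $m\ge m_1$, the loss tends to zero with probability at least $1-\delta$. For each fixed $\delta<1/2$ we construct data sets with $n=6$ and $\lambda_0\to0$ whose critical widths are as follows.

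| Trained parameters | Critical width |
|---|---|
| First layer only | $O(1)$ |
| Output layer only | $\Theta(\lambda_0^{-1})$ |
| Both layers | $\lambda_0^{-4}$, up to logarithmic factors |

The upper bound in the last row is that of Du et al. We prove all the other bounds.

**Analysis Technique Overview.** Three inputs lie on an arc of length about $2\theta$, where $\theta\asymp\lambda_0$. The network is linear on them unless some neuron has its kink inside the arc. Their labels are convex, so fitting them requires such a neuron with $a_r>0$. The labels also have a slope, which at first drives those neurons out of the arc. When only the first layer is trained, fitting the slope moves the preactivations back by about $1/\sqrt m$. Useful neurons then re-enter, and training succeeds.

The other three inputs are orthogonal to the arc, so first-layer training on the arc does not see them. Under joint training they act on it through $G(t)$. They are fitted slowly, and meanwhile they push every surviving positive neuron away from the arc by nearly $1/(\theta\sqrt m)$. None returns.

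The exponent four comes from a count. About $\theta m$ neurons start inside the arc, and moving one across it changes the predictions by about $\theta/\sqrt m$. Their total effect $\theta^2\sqrt m$ is negligible exactly when $m\ll\theta^{-4}$.

**Notations.** We write $u_i=f(W,a,x_i)$ for predictions, $\rho=y-u$ for residuals, $p_{ri}=w_r^\top x_i$ for preactivations, and $\Theta=(W,a)$. We drop the index $r$ when discussing one neuron. Norms are Euclidean or Frobenius. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\delta$ and on the learning rate ratio $\chi$ defined below. We put $\ell=\log(1/\theta)$, and $\tilde O(\cdot)$ also hides an absolute power of $\ell$. The term $o(1)$ tends to zero as $\min\{m,1/\theta\}\to\infty$.

## 2 Comparison with Previous Results

**Width Requirements.** Song and Yang (2019) reduced the width for first-layer training to $\tilde O(n^4/\lambda_0^4)$; see also Oymak and Soltanolkotabi (2020). Munteanu et al. (2022) obtained $n^2/\lambda_0^2$ for a different, paired initialization. Their lower bounds, of order $n$ or roughly the inverse margin, hold because the network or its linearization cannot fit the labels. In our example both can.

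Razborov (2022) allowed different learning rates for the two layers. For random inputs and sufficient width he proved convergence at every ratio of the rates. On our data the two extreme ratios succeed and every fixed ratio between them fails.

**Landscape Analysis.** Spurious local minima of two-layer ReLU networks were exhibited by Safran and Shamir (2018). Yun et al. (2019) showed that the linear least squares fit gives one. Our limit point is also a linear fit on the arc. Landscape results alone do not say which procedure reaches such a point.

**Analysis of Algorithm Dynamics.** The closest works prove convergence to a linear fit. Holzmüller and Steinwart (2022) do so with zero initial biases, in a setting where the non-parallel assumption of Du et al. fails. Boursier and Flammarion (2024) do so for three inputs and a small initialization. Our example keeps the initialization and all the data assumptions of Du et al. We know of no earlier example in which each layer alone succeeds and the two together fail.

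We use several known ideas. The residuals attract and repel kinks, as described by Williams et al. (2019). The chain rule along nonsmooth flows appears in Davis et al. (2020). Bounding path length by a gradient inequality goes back to Łojasiewicz and Polyak; see Oymak and Soltanolkotabi (2019).

## 3 Continuous Time Analysis

Gradient descent with step size $\eta$ and ratio $\chi\ge0$ is

$$w_r\leftarrow w_r+\frac{\eta a_r}{\sqrt m}\sum_i\rho_ix_i\,\mathbb I\{p_{ri}\ge0\},\qquad a_r\leftarrow a_r+\frac{\eta\chi}{\sqrt m}\sum_i\rho_i\sigma(p_{ri}).$$

The case $\chi=0$ trains the first layer, and $\chi=1$ is the joint training of Du et al. Training the output layer means using the second update with $\chi=1$ and $W$ frozen.

Place step $j$ at time $j\eta$ and interpolate linearly. A *gradient flow* is any locally uniform limit of these paths along a sequence $\eta\to0$. Our theorems hold for every such limit. This definition excludes solutions of the differential inclusion in which a switched-off neuron revives by itself, which Dana et al. (2025) also exclude. The following standard facts are proved in the appendix.

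**Lemma 3.1.** *Every sequence $\eta\to0$ has a subsequence along which the paths converge to a gradient flow. Each flow is locally Lipschitz and satisfies, for almost every $t$,*

$$\dot w_r=\frac{a_r}{\sqrt m}\sum_is_{ri}\rho_ix_i,\qquad \dot a_r=\frac{\chi}{\sqrt m}\sum_i\rho_i\sigma(p_{ri}),$$

*where $s_{ri}\in[0,1]$ equals $1$ if $p_{ri}>0$ and $0$ if $p_{ri}<0$. Moreover,*

$$\dot\rho=-M\rho,\qquad M_{ij}=\frac1m\sum_r\big[a_r^2s_{ri}s_{rj}\,x_i^\top x_j+\chi\,\sigma(p_{ri})\sigma(p_{rj})\big],\tag{1}$$

*and $-\dot L=\|\dot W\|^2+\chi^{-1}\|\dot a\|^2$, with the last term absent if $\chi=0$. Hence $\|\Theta(t)-\Theta(0)\|^2\le\max\{1,\chi\}\,tL(0)$.*

**The data set.** Fix $\delta\in(0,1/2)$. For small $\theta>0$ put

$$\beta=\sqrt{1-\theta^2},\qquad Y=25/\sqrt\delta,\qquad \xi=\ell^{-12},\qquad\gamma=\ell^{-k}.$$

Here $k$ is a sufficiently large absolute constant. The powers of $\ell$ hidden by $\tilde O$ will not depend on $k$, so $\tilde O(\gamma)=o(\xi)$ throughout. In $\mathbb R^5$, let

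$$\begin{aligned}
&x_1=\beta e_1-\theta e_2, &&x_2=e_1, &&x_3=\beta e_1+\theta e_2,\\
&x_4=\beta e_3-\theta e_4, &&x_5=\beta e_3+\theta e_4, &&x_6=\gamma e_4+\sqrt{1-\gamma^2}\,e_5,
\end{aligned}$$

$$y=Y\,(-5-\xi,\ -7,\ -3+\xi,\ 1,\ 2,\ 1).$$

The inputs have unit norm, no two are parallel, and $|y_i|\le7Y$ for every $\theta$. In all statements below, $\theta$ is smaller than a constant depending on $\delta$ and $\chi$.

**Theorem 3.1.** *For this data set, $c\theta\le\lambda_0\le C\theta$.*

The proof is in the appendix. Our main results are the next two theorems.

**Theorem 3.2 (Either Layer Alone Succeeds).**

*(a) There is $m_0$, depending only on $\delta$, such that for every $m\ge m_0$, with probability at least $1-\delta$, every gradient flow on the first layer satisfies*

$$L(t)\le C\exp\big(-c\theta^2(t-T_0)/m\big)\qquad\text{for all }t\ge T_0:=\ell^{12}\theta^{-2}.$$

*(b) If $m\ge C/\theta$, then with probability at least $1-\delta$ gradient flow on the output layer has $L(t)\to0$ at a linear rate. If $m\le1/(2\theta)$, it fails with probability at least $1/2$.*

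**Theorem 3.3 (Joint Training Fails).** *Fix $\chi>0$, and suppose*

$$\ell^{4k}\,\theta^{-2}\le m\le\ell^{-4k}\,\theta^{-4}.$$

*Then with probability at least $1-\delta$, every gradient flow on both layers converges to a point with loss $(3+o(1))Y^2$.*

At these widths the initial first-layer Gram matrix has least eigenvalue at least $3\lambda_0/4$ with high probability, by Lemma 3.1 of Du et al. Our proof also shows that every neuron moves by $o(1)$ over the whole trajectory. So neither a poorly conditioned start nor a large movement of the weights explains the failure.

### 3.1 Common Ingredients

We call $\{1,2,3\}$, $\{4,5\}$ and $\{6\}$ the *clusters*.

**Initialization.** We work on an event on which the following hold.

- $\|u(0)\|\le Y/10$, and $|u_i(0)-u_j(0)|\le C\theta$ for $i,j$ in one cluster.
- $\|w_r(0)\|\le\log m$ for all $r$.
- Each deterministic set of initial weights named in the proofs contains $1+o(1)$ times its expected number of neurons. Each initial empirical average named in the proofs is within $C/\sqrt m$ of its mean.

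Since $\mathbb E\|u(0)\|^2=3$, the first bound fails with probability at most $300/Y^2<\delta/2$. Within a cluster, $\mathbb E(u_i(0)-u_j(0))^2\le4\theta^2$. We name only boundedly many sets and averages. The sets have expected counts at least $c\sqrt m$, and the averaged variables have bounded variance. Chebyshev's inequality and a Gaussian tail bound therefore give the whole event probability at least $1-\delta$. On it, $\|\rho(t)\|\le C$ for all $t$.

**The wedge.** Write $(b,v)$ for the first two coordinates of $w$. The only linear relation among the inputs has coefficient vector $z=(1,-2\beta,1,0,0,0)$. Define

$$h(w)=\sum_iz_i\sigma(w^\top x_i)=\big(\theta|v|-\beta|b|\big)_+,\qquad \kappa=z^\top u=\frac1{\sqrt m}\sum_ra_rh(w_r).$$

The *wedge* is the set $\{h>0\}$. Outside its closure, a neuron is either *on* ($p_1,p_2,p_3>0$) or *off* ($p_1,p_2,p_3<0$). For every $\chi$, a gradient step leaves $(b,v)$ of an off neuron unchanged, so that neuron stays off.

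Let $\rho^\perp$ be the part of $\rho$ orthogonal to $z$. Since $z^\top y=6Y+O(\theta^2)$,

$$L=\frac12\|\rho^\perp\|^2+\frac{(z^\top y-\kappa)^2}{2\|z\|^2},\qquad L_*:=\frac{(z^\top y)^2}{2\|z\|^2}=3Y^2+O(\theta^2).\tag{2}$$

Thus the loss can be below $L_*$ only if a positive neuron lies in the wedge.

**Forces.** Let $d_j=e_j$ for $j\le4$ and $d_5=x_6$. Then $\sum_i\rho_ix_i=\sum_jF_jd_j$, where

$$F=\big(\beta\rho_1+\rho_2+\beta\rho_3,\ \ \theta(\rho_3-\rho_1),\ \ \beta(\rho_4+\rho_5),\ \ \theta(\rho_5-\rho_4),\ \ \rho_6\big).$$

The five coefficient vectors form an orthogonal basis of $z^\perp$, and each has norm at least $\theta$. Hence $\|F\|\ge\theta\|\rho^\perp\|$.

**Lemma 3.2.** *While $\|\Theta(t)-\Theta(0)\|^2=o(m)$, we have $-\dot L\ge c\|F\|^2$. In particular, if $T=o(m)$, then $\int_0^T\|F\|^2\le C$ and $\int_0^T\|F\|\le C\sqrt T$.*

*Proof.* At least $cm$ neurons start with all six preactivations above $1$, and only $o(m)$ neurons have moved by more than $1/2$. Each of the remaining ones has $\sqrt m\,\|\dot w_r\|=|a_r|\,\|\sum_jF_jd_j\|\ge c\|F\|$. Now use Lemma 3.1. ∎

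We call the residual *convex* when

$$\rho_1,\rho_3\ge Y/2\qquad\text{and}\qquad|\rho_1+\rho_2+\rho_3|\le Y/8.$$

**Lemma 3.3.** *Suppose the residual is convex and $-2\le a_r\le-1/2$ on a time interval. On that interval $h(w_r)$ decreases at speed at least $c/\sqrt m$ while positive, and it stays zero once it is zero.*

*Proof.* Take a compact subinterval on which $h(w_r)>0$. For small $\eta$, the iterates there lie in the wedge and satisfy $\beta\rho_i\ge Y/4$ and $\rho_2+\beta\rho_i\le-Y/4$ for $i=1,3$.

If $b\ge0$, then $x_2$ and exactly one of $x_1,x_3$ are active, and a step raises $b$ by at least $c\eta/\sqrt m$. If $b<0$, then only one of $x_1,x_3$ is active, and a step lowers $b$ by at least $c\eta/\sqrt m$. In both cases $|b|$ grows by that amount, while $\theta|v|$ changes by $O(\eta\theta^2/\sqrt m)$. Sum over the steps and let $\eta\to0$. ∎

We also use one scalar fact. If $\varphi$ is continuous and $\alpha\ge0$, then

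$$\varphi(t)=\varphi_0-\alpha\int_0^t\varphi+e(t),\quad|e|\le\varepsilon\qquad\Longrightarrow\qquad|\varphi(t)-\varphi_0e^{-\alpha t}|\le2\varepsilon.\tag{3}$$

Indeed, the difference equals $e(t)-\alpha\int_0^te^{-\alpha(t-s)}e(s)\,ds$.

### 3.2 Proof of Theorem 3.2

**Part (b).** This is linear least squares, so it succeeds if the matrix $(\sigma(p_{ri}))$ has rank six. A neuron starts in the wedge with probability $\frac2\pi\arcsin\theta\in[\frac2\pi\theta,\theta]$. If $m\ge C/\theta$, then with probability $1-\delta$ some neuron lies in the wedge and five neurons are active on all inputs.

Suppose $\sum_i\alpha_i\sigma(p_{ri})=0$ for all $r$. The five weight vectors are almost surely independent, so $\sum_i\alpha_ix_i=0$ and $\alpha$ is a multiple of $z$. The neuron in the wedge then forces $\alpha=0$.

If $m\le1/(2\theta)$, the wedge is empty with probability at least $1/2$. In that case $L\ge L_*$ for every $a$.

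**Part (a).** Let $\chi=0$. Split $L=L_1+L_2$ into the losses on inputs $1,2,3$ and on inputs $4,5,6$. The two groups use disjoint coordinates and evolve independently, so both losses are nonincreasing. Formula (2) holds for $L_1$ if we keep only the first three coordinates of $\rho^\perp$.

Our first step reduces the theorem to a statement about finite times.

**Lemma 3.4.** *Once $L_1<L_*$ and $L_2<Y^2/2$, we have $-\dot L\ge c\theta^2L/m$ at almost all later times.*

*Proof.* These bounds give $|\rho_i|<|y_i|$ for all $i$. So $u_i\neq0$, and every input has a neuron strictly active on it. The matrix with columns $x_4,x_5,x_6$ has least singular value at least $c\theta$. Therefore

$$|\rho_i|\le C\theta^{-1}\sqrt m\,\|\dot W\|\tag{4}$$

for $i=4,5,6$.

By (2), some neuron lies in the wedge, say with $p_1<0<p_3$; the other case is symmetric. It has $\sqrt m|\dot v|=\theta|\rho_3|$, which gives (4) for $i=3$. A neuron active on $x_1$ has $\sqrt m|\dot v|=\theta|s_3\rho_3-\rho_1|$, which gives (4) for $i=1$. A neuron active on $x_2$ has $\sqrt m|\dot b|=|\rho_2+\beta s_1\rho_1+\beta s_3\rho_3|$, which gives (4) for $i=2$. ∎

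The bound on $L_2$ is reached quickly. For $t\le20$ every neuron moves by $O(m^{-1/2})$, so all but $o(m)$ neurons keep their activation patterns. The block of $M$ on inputs $4,5,6$ is then

$$\frac12\begin{pmatrix}1&1&0\\1&1&0\\0&0&1\end{pmatrix}+o(1).$$

Up to $o(1)$, the difference $\rho_5-\rho_4$ stays equal to $Y$, while $\rho_4+\rho_5$ and $\rho_6$ shrink by a factor of at least $e^{10}$. Hence $L_2(20)<Y^2/2$.

It remains to show that $L_1(T_0)<L_*$. The next two lemmas cover all widths.

**Lemma 3.5.** *If $m_0\le m\le\ell^{-20}\theta^{-4}$, then $L_1(T_0)<L_*$.*

*Proof.* In this proof $\rho=(\rho_1,\rho_2,\rho_3)$. Put

$$\ell_m=\log m,\qquad \omega=\theta+m^{-1/2},\qquad B=\ell_m^2\omega,\qquad\varepsilon=B^2\sqrt m,\qquad T=\ell_m\theta^{-2},\qquad\tau=\theta^2t.$$

We have $\ell_m\le4\ell$ and $\omega^2\sqrt m\le2\ell^{-10}+2m^{-1/2}$. So $\omega\le\varepsilon$ and $\ell_m^4\varepsilon=o(1)$. Since $|\dot v|\le C\theta/\sqrt m$, every neuron has $\theta|v|\le C\ell_m\omega=o(B)$ on $[0,T]$.

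*Step 1: the residual.* Let $D(t)=m^{-1/2}\int_0^t(F_1e_1+F_2e_2)$. An on neuron has velocity $a_r\dot D$ in the first two coordinates. As long as $|x_2^\top D|\le B/2$, the neurons fall into three groups:

- The $N=(\frac12+o(1))m$ neurons with $b(0)>B$ stay on.
- The neurons with $b(0)<-B$ stay off.
- The other $O(Bm)$ neurons keep $b\le2B$, so each contributes $O(B/\sqrt m)$ to a prediction.

Therefore

$$u_i(t)-u_i(0)=\frac N{\sqrt m}\,x_i^\top D(t)+O(\varepsilon),\qquad i=1,2,3.\tag{5}$$

For $i=2$ this gives $|x_2^\top D|\le C/\sqrt m<B/2$. By continuity, (5) holds on all of $[0,T]$.

Equation (5) says that $\rho(t)=\rho(0)-\frac Nm\Gamma\int_0^t\rho+O(\varepsilon)$, where $\Gamma=(x_i^\top x_j)_{i,j\le3}$. The eigenvectors of $\Gamma$ are $(\beta,1,\beta)$, $(-1,0,1)$ and $(1,-2\beta,1)$, with eigenvalues $1+2\beta^2$, $2\theta^2$ and $0$. Applying (3) to each of them gives

$$\rho(t)=-Ae^{-\alpha t}(1,1,1)+Y(1+\xi)e^{-\alpha'\tau}(-1,0,1)+Y(1,-2,1)+O(\varepsilon).\tag{6}$$

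Here $A=5Y+u_2(0)\in[4.9Y,5.1Y]$, $\alpha=\frac32+o(1)$ and $\alpha'=1+o(1)$. In particular the residual is convex for $\tau\ge2$. Substituting (6) into (5),

$$\begin{aligned}\sqrt m\,x_2^\top D&=-2A(1-e^{-\alpha t})+o(1),\\ \sqrt m\,x_1^\top D&=-2A(1-e^{-\alpha t})-2Y(1-e^{-\tau})+o(1).\end{aligned}\tag{7}$$

*Step 2: positive neurons enter the wedge.* At least $c\omega m$ neurons start with

$$a=1,\qquad1\le v\le2,\qquad10.5Y/\sqrt m\le b\le11Y/\sqrt m+\theta/2.$$

Fix one of them. For $t\le10$ we have $v\ge1/2$ and $\rho_1\le o(1)$. While $b>0$, it follows that $\sqrt m\,\dot b=F_1-(1-s_1)\beta\rho_1\ge F_1-o(1)$. By (7) and $2A\le10.2Y$, the coordinate $b$ stays positive up to $t=10$.

For $t\ge10$ we have $\rho_3\ge Y/2$. While $v\ge1/2$, the coordinate $b$ cannot become negative: just below zero only $x_3$ is active, so $\dot b>0$. Thus $s_3=1$, and

$$\sqrt m\,\dot v\ge\theta\min\{\rho_3,\rho_3-\rho_1\}\ge c\theta\qquad\text{for }\tau\le3.$$

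So $b\ge0$ and $v\ge1/2$ persist up to $\tau=3$.

Initially $p_1\le11Y/\sqrt m$, and $\dot p_1=x_1^\top\dot D$ whenever $p_1>0$. By (7), $x_1^\top D$ is nonincreasing up to an error $o(m^{-1/2})$, and it is below $-11.5Y/\sqrt m$ at $\tau=2$. Hence $p_1\le o(m^{-1/2})$ at $\tau=2$.

For $2\le\tau\le3$ we have $\rho_1>0$, so $\dot p_1\le x_1^\top\dot D$ whenever $p_1\ge0$. Over this interval $x_1^\top D$ falls by at least $c/\sqrt m$. So $p_1$ becomes negative during it.

From then on $s_1=0$. We have $\dot v\ge c\theta/\sqrt m$, and $\sqrt m\,\dot b=\rho_2+\beta\rho_3\le-Y/4$ whenever $b>0$. Therefore $p_1=\beta b-\theta v$ stays negative. The coordinate $b$ reaches zero within time $C\ell_m\omega\sqrt m\le\theta^{-2}$ and remains there. At time $T$ this neuron has $h=\theta v\ge c\omega$.

*Step 3: the loss.* By Lemma 3.3, no negative neuron lies in the wedge for $3\le\tau\le\ell_m$. Hence $\kappa(T)\ge c\omega^2\sqrt m=c\varepsilon/\ell_m^4$. By (6), both $\kappa(T)$ and $\|\rho^\perp(T)\|$ are $O(\varepsilon)$. Now (2) gives

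$$L_1(T)\le L_*-c\varepsilon/\ell_m^4+C\varepsilon^2<L_*,$$

and $T\le T_0$. ∎

**Lemma 3.6.** *If $m\ge\ell^{-20}\theta^{-4}$, then $L_1(T_0)<L_*$.*

At these widths, the neurons that start in the wedge make $\kappa$ positive before the slope can expel them. This is why $\xi$ is small. The proof is in the appendix. Lemmas 3.4–3.6 and the bound on $L_2$ prove part (a). ∎

### 3.3 Jointly Training Both Layers

We now prove Theorem 3.3. Put

$$T=\ell^2\theta^{-2},\qquad\tau=(1+\chi)\theta^2t,\qquad\Delta=\frac1{\theta\sqrt m},\qquad R=\ell^4\Delta,\qquad\Psi=\|F\|+\theta.$$

The assumption on $m$ is equivalent to

$$\Delta\le\gamma^2\qquad\text{and}\qquad\theta\le\gamma^2\Delta.\tag{8}$$

In particular $T=o(m)$, and Lemma 3.2 gives $\int_0^T\Psi\le C\ell^2/\theta$. Our first step bounds the movement of each neuron.

**Lemma 3.7.** *On $[0,T]$, every neuron stays within distance $R$ of its initial value and satisfies*

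$$|\dot a|\le C\ell\Psi/\sqrt m,\qquad|\dot w^\top d_j|\le C\Psi/\sqrt m\quad(j=2,4,5).$$

*The second bound also holds for $j=1,3$ whenever $|w^\top d_j|>6\theta\ell$.*

*Proof.* Initially $\|w\|\le\log m\le4\ell$. We argue while $|a|\le2$ and $\|w\|\le5\ell$.

Within a cluster the values $\sigma(p_i)$ differ by $O(\theta\ell)$, and the residuals sum to $O(\Psi)$. This gives the bound on $\dot a$. The bounds for $j=2,4,5$ follow from the coordinates of the inputs. For $j=1,3$, outside the slab $|w^\top d_j|\le6\theta\ell$ the corresponding cluster is wholly active or wholly inactive. There $\sqrt m\,\dot w^\top d_j$ equals $aF_j$ or $0$.

Apply the last bound to the signed distance from the slab, and integrate all the bounds. The total displacement is at most $C\ell^3\Delta+C\theta\ell\le R=o(1)$. So the provisional bounds on $|a|$ and $\|w\|$ never fail. ∎

Our second step computes the accumulated force

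$$J(t)=\frac{(1+\chi)\theta}2\int_0^tF.$$

Its first coordinate determines how far an on neuron is carried from the wedge. Indeed, Lemma 3.7 gives, for $t'\le t''\le T$,

$$\frac1{\sqrt m}\int_{t'}^{t''}a_rF_j=\frac{2\Delta}{1+\chi}\Big[a_r(0)\big(J_j(t'')-J_j(t')\big)+\tilde O(\Delta)\Big].\tag{9}$$

**Lemma 3.8.** *There is $c_*=c_*(\delta,\chi)>0$ such that*

$$J_1(t)=c_*\gamma(1-e^{-\tau})+\tilde O(\gamma^2)\qquad(0\le t\le T),\tag{10}$$

$$(\rho_1,\rho_2,\rho_3)=Y(1+\xi)e^{-\tau}(-1,0,1)+Y(1,-2,1)+\tilde O(\gamma)\qquad(\ell^2\le t\le T).\tag{11}$$

*Proof.* *Step 1: a linear system.* Call a neuron *regular* if $|w(0)^\top d_j|>2R$ for $j=1,3,5$. Only $O(Rm)$ neurons are irregular. Define

$$g_1=g_2=\mathbb I\{w(0)^\top d_1>0\},\qquad g_3=g_4=\mathbb I\{w(0)^\top d_3>0\},\qquad g_5=\mathbb I\{w(0)^\top d_5>0\}.$$

A regular neuron keeps its activation pattern, and that pattern is constant on each cluster. Hence

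$$\sqrt m\,\dot w=a\sum_jg_jF_jd_j,\qquad\sqrt m\,\dot a=\chi\sum_jg_jF_j\,w^\top d_j.$$

Let $U_j=m^{-1/2}\sum a_rw_r^\top d_j$. For $j=2,4$ the sum runs over neurons with $g_j=1$. For $j=1,3,5$ it runs over neurons with $w_r(0)^\top d_j>2R$.

By Lemma 3.7, each summand contributes $\tilde O(\Psi/m)$ to $\dot U_j$. So the irregular neurons contribute $\tilde O(\Delta\Psi)$ in total. For the regular neurons, use the equations above. Replace their weights by the initial values, and replace the resulting averages by their means. This gives

$$\dot U=KF+\tilde O(\Delta\Psi),\qquad K_{ij}=\mathbb E\Big[g_ig_j\big(d_i^\top d_j+\chi\,(w^\top d_i)(w^\top d_j)\big)\Big].$$

For a standard Gaussian $Z$ we have $\mathbb E\sigma(Z)=(2\pi)^{-1/2}$ and $\mathbb E[Z\sigma(Z)]=1/2$. Therefore

$$K=\frac{1+\chi}2\hat K,\qquad\hat K=\begin{pmatrix}1&0&q&0&q\\0&1&0&0&0\\q&0&1&0&q\\0&0&0&1&\gamma/2\\q&0&q&\gamma/2&1\end{pmatrix},\qquad q=\frac{\chi}{\pi(1+\chi)}.$$

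The entries $q$ couple orthogonal inputs, and they vanish when the output layer is frozen. Integrating,

$$\theta\big(U(t)-U(0)\big)=\hat KJ(t)+\tilde O(\Delta).\tag{12}$$

*Step 2: coordinates $1,3,5$.* For $j=1,3,5$, there are $O(Rm)$ neurons with $|w(0)^\top d_j|\le2R$. Their preactivations on the corresponding cluster are $O(R)$. So $u_2$, $(u_4+u_5)/(2\beta)$ and $u_6$ differ from $U_1$, $U_3$ and $U_5$ by $O(R^2\sqrt m)$.

The predictions are bounded, so $\theta U_j=\tilde O(\Delta)$ for these $j$. Solving rows $1,3,5$ of (12) gives

$$(J_1,J_3,J_5)=\frac{\gamma J_4}{2(1-q)(1+2q)}\,\big(q,\ q,\ -1-q\big)+\tilde O(\Delta).\tag{13}$$

Since $J_4=\tilde O(1)$, all three are $\tilde O(\gamma)$.

*Step 3: coordinates $2,4$.* By (9) and (13), a neuron changes $b$ by $\tilde O(\gamma\Delta)$ during any interval on which it is on. So only neurons with $|b(0)|\le\tilde O(\gamma\Delta)$ can meet the closed wedge before time $T$. There are $\tilde O(\gamma\Delta m)$ of them.

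Each such neuron contributes $\tilde O(\theta/\sqrt m)$ to $\kappa$ and to $(u_3-u_1)/2-\theta U_2$. Every other neuron contributes zero to both. The same argument applies to the cluster $\{4,5\}$. Since $\Delta\theta\sqrt m=1$, we obtain

$$\kappa=\tilde O(\gamma),\qquad\frac{u_3-u_1}2=\theta U_2+\tilde O(\gamma),\qquad\frac{u_5-u_4}2=\theta U_4+\tilde O(\gamma).\tag{14}$$

Both differences of predictions start at $O(\theta)$. Rows $2,4$ of (12) therefore yield

$$\frac{dJ_2}{d\tau}=\frac{\rho_3-\rho_1}2=Y(1+\xi)-J_2+\tilde O(\gamma),\qquad\frac{dJ_4}{d\tau}=\frac{\rho_5-\rho_4}2=\frac Y2-J_4+\tilde O(\gamma).$$

By (3),

$$\frac{\rho_3-\rho_1}2=Y(1+\xi)e^{-\tau}+\tilde O(\gamma),\qquad J_4=\frac Y2(1-e^{-\tau})+\tilde O(\gamma).\tag{15}$$

Together with (13) and (8), this proves (10) with $c_*=Yq/\big(4(1-q)(1+2q)\big)$.

*Step 4: cluster sums.* Let $\Pi$ be the $3\times6$ matrix that sums a vector over each cluster. Let $K_0$ be the positive definite submatrix of $K$ on the indices $1,3,5$. By Lemma 3.7 and the count of irregular neurons, $M=\Pi^\top K_0\Pi+\tilde O(\Delta)$. So (1) gives

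$$\frac d{dt}\Pi\rho=-\mathrm{diag}(3,2,1)\,K_0\,\Pi\rho+\tilde O(\Delta).$$

The matrix $\mathrm{diag}(3,2,1)K_0$ depends only on $\chi$ and is similar to a positive definite matrix. Hence $\|\Pi\rho\|\le Ce^{-ct}+\tilde O(\Delta)$.

For $t\ge\ell^2$ we now know three independent linear functions of $(\rho_1,\rho_2,\rho_3)$. Their sum is $\tilde O(\gamma)$. Their combination $z^\top\rho$ is $6Y+\tilde O(\gamma)$, by (14). The difference $\rho_3-\rho_1$ is given by (15). These prove (11). ∎

Our third step shows that the small force (10) removes every useful neuron.

**Lemma 3.9.** *Each neuron with $a_r(0)=1$ satisfies one of the following:*

1. *$p_1,p_2,p_3\le0$ for all $\tau\ge1$, including all times after $T$;*
2. *it is on, with $b\ge c\gamma\xi\Delta$, from $\tau=1$ until time $T$.*

*Proof.* Let $t_j$ be the time at which $\tau=j\xi/6$, for $j=1,2,3$. On $[t_1,t_3]$ we have $(1+\xi)e^{-\tau}\ge1+\xi/3$. So (11) gives

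$$\rho_1\le-Y\xi/4,\qquad\rho_3\ge Y,\qquad\rho_1+\rho_2+\rho_3=\tilde O(\gamma).\tag{16}$$

Consider the iterates along the sequence $\eta\to0$ that defines the flow. For small $\eta$ they also satisfy (16), with $a\ge1/2$ and $|v|\le5\ell$.

If the neuron is off at time $t_3$ for infinitely many $\eta$, it stays off forever in those runs. The first alternative then holds in the limit. Otherwise, for all small $\eta$, the neuron is never off before $t_3$.

Suppose $p_3<0$ at a step in $[t_1,t_2]$. Since the neuron is not off, its pattern on the first cluster is $(1,0,0)$ or $(1,1,0)$. The step changes $p_3$ by

$$\frac{\eta a}{\sqrt m}\big(\rho_1+O(\theta^2)\big)\qquad\text{or}\qquad\frac{\eta a}{\sqrt m}\big(\rho_1+\rho_2+O(\theta^2)\big).$$

Both are at most $-c\xi\eta/\sqrt m$, so $p_3$ stays negative and keeps falling. But these patterns require $p_1\ge0$, and hence $p_3=p_1+2\theta v\ge-10\theta\ell$. The neuron must therefore switch off within time $C\theta\ell\sqrt m/\xi=\tilde O(1/\theta)<t_3-t_2$. This is a contradiction.

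So $p_3\ge0$ throughout $[t_1,t_2]$. In particular $b(t_1)\ge-C\theta\ell$, and the pattern is always $(1,1,1)$, $(0,1,1)$ or $(0,0,1)$. A step changes $b$ by $\eta a/\sqrt m$ times $F_1$, $F_1-\beta\rho_1$ or $\beta\rho_3$, respectively. By (16), each of these is at least $F_1$. Letting $\eta\to0$ and using (8)–(10),

$$b(t_2)\ge-C\theta\ell+\frac1{\sqrt m}\int_{t_1}^{t_2}aF_1\ge\Delta\big(c\gamma\xi-\tilde O(\gamma^2)\big).$$

This is much larger than $\theta\ell$, so the neuron is on at time $t_2$. While it stays on, (9) and (10) show that $b$ can fall by at most $\tilde O(\gamma^2\Delta)=o(\gamma\xi\Delta)$. The second alternative follows. ∎

It remains to control the flow for infinite time. By (11), from $\tau=1$ until time $T$ we have $\rho_1,\rho_3\ge0.6Y$ and $\rho_1+\rho_2+\rho_3=o(1)$. So the residual is convex. Lemma 3.3 removes every negative neuron from the wedge within time $C\theta\ell\sqrt m=o(\theta^{-2})$. With Lemma 3.9, the wedge is empty from $\tau=2$ until time $T$.

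While the wedge is empty, $\kappa=0$. Formula (2) and Lemma 3.2 then give

$$\mathcal E:=L-L_*=\tfrac12\|\rho^\perp\|^2,\qquad-\dot{\mathcal E}\ge c\theta^2\mathcal E.\tag{17}$$

Hence $\mathcal E(T)\le Ce^{-c\ell^2}$.

Let $t_*$ be the first time after $T$ at which $\|\Theta(t)-\Theta(T)\|=1/m$. On $[T,t_*)$ the predictions change by $O(\ell/m)$, so the residual stays convex. Negative neurons stay out of the wedge by Lemma 3.3. Positive neurons stay out by Lemma 3.9, because $1/m+\theta\ell=o(\gamma\xi\Delta)$. So (17) continues to hold, and while $\mathcal E>0$,

$$\|\dot\Theta\|\le C\sqrt{-\dot{\mathcal E}}\le\frac{C\,(-\dot{\mathcal E})}{\theta\sqrt{\mathcal E}}.$$

If $\mathcal E$ reaches zero, the flow stops. The path length on $[T,t_*)$ is therefore at most $C\sqrt{\mathcal E(T)}/\theta<1/m$. It follows that $t_*=\infty$. The flow has finite length, so it converges, and (17) gives $L(t)\to L_*$. This proves Theorem 3.3. ∎

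## 4 Discrete Time Analysis

Because the theorems cover every limit of gradient descent, they transfer to small step sizes on bounded time intervals.

**Corollary 4.1.** *Let $m$ be as in Theorem 3.3, and fix an initialization for which the conclusions of Theorems 3.2 and 3.3 hold.*

*(a) For each $\epsilon>0$ there is $T_\epsilon$ such that, for all sufficiently small $\eta$, gradient descent on either single layer has loss at most $\epsilon$ at step $\lfloor T_\epsilon/\eta\rfloor$.*

*(b) For each $T<\infty$ and all sufficiently small $\eta$, gradient descent on both layers has loss at least $2Y^2$ at every step up to $T/\eta$.*

*Proof.* By Theorem 3.2, choose $T_\epsilon$ so that all single-layer flows have loss at most $\epsilon/2$ at that time. By Theorem 3.3, all joint flows have loss at least $L_*>2Y^2$ at all times. If either claim failed along a sequence $\eta\to0$, Lemma 3.1 would give a limiting flow that violates one of these bounds. ∎

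## 5 Conclusion and Discussion

Unfreezing the output layer can raise the critical width from a constant to nearly $\lambda_0^{-4}$, the most that the theorem of Du et al. allows. The extra Gram matrix increases the rate of descent at each instant. It also couples orthogonal inputs, and that coupling can carry away the few neurons on which the least eigenvalue depends. Three questions remain open.

First, our separation is sharp in $\lambda_0$ at a fixed number of inputs. We do not determine the largest possible gap as a function of $n$.

Second, Theorem 3.3 concerns gradient flow, as does the joint training theorem of Du et al. We have not proved failure for infinitely many iterations at a fixed positive step size. That would require controlling the neurons that chatter at the boundary of the wedge.

Third, we do not describe joint training on our data at widths below roughly $\lambda_0^{-2}$. There the output weights can change by a constant or more, and the linear system of Lemma 3.8 no longer applies.

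## A Technical Proofs for Section 3

**Proof of Lemma 3.1.** Fix a horizon $T$. Stop the iterates when they leave the ball of radius $1+\sqrt{\max\{1,\chi\}TL(0)}$ around $\Theta(0)$. The stopped paths are uniformly Lipschitz. Along a subsequence they converge uniformly, the stopping times converge, and the activation indicators converge weak-$*$ in $L^\infty$ to functions $s_{ri}$. Up to the limiting stopping time, the limit satisfies the stated differential equations.

A Lipschitz function has derivative zero almost everywhere on its zero set. So $\frac d{dt}\sigma(p_{ri})=s_{ri}\dot p_{ri}$ almost everywhere. This gives (1) and the formula for $\dot L$. The distance bound follows by the Cauchy–Schwarz inequality. It keeps the limit strictly inside the ball, so no stopping occurs before $T$ for small $\eta$. A diagonal argument over $T$ completes the proof. ∎

**Proof of Theorem 3.1.** For $\alpha\in\mathbb R^6$,

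$$\alpha^\top H^\infty\alpha=\mathbb E\Big\|\sum_i\alpha_ix_i\,\mathbb I\{w^\top x_i\ge0\}\Big\|^2.$$

For $\alpha=(1,-1,0,0,0,0)$ this is $O(\theta)$, since $\|x_1-x_2\|=O(\theta)$ and the two indicators differ with probability $O(\theta)$.

For the lower bound, let $\|\alpha\|=1$ and choose $i$ with $|\alpha_i|\ge1/\sqrt6$. There are two active sets that differ only in $i$ and each have probability at least $c\theta$. They are $\{3\}$ and $\{2,3\}$ when $i=2$, and $\emptyset$ and $\{i\}$ otherwise. The two corresponding sums differ by $\alpha_ix_i$. So one of them has norm at least $|\alpha_i|/2$. ∎

**Proof of Lemma 3.6.** Here $m^{-1/2}\le\ell^{10}\theta^2$ and $T_0=o(m)$. We write $\rho=(\rho_1,\rho_2,\rho_3)$ and work on $[0,T_0]$.

*Step 1: equations for the residual.* Every neuron changes $v$ by at most $C\theta T_0/\sqrt m=\tilde O(\theta)$. Before first meeting the closed wedge, it changes $b$ by at most $m^{-1/2}\int|F_1|$, which is $\tilde O(\theta)$ by Lemma 3.2. So it can meet the closed wedge only if $|b(0)|\le2\theta|v(0)|+\tilde O(\theta)$. These neurons form a fraction $\tilde O(\theta)$ of the total.

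All inner products among $x_1,x_2,x_3$ are $1-O(\theta^2)$. Hence the three velocities $\dot p_i$ of one neuron differ by $O(\theta^2/\sqrt m)$. At almost every time when some $p_i$ vanishes, $\dot p_i$ vanishes too. That neuron then contributes $O(\theta^2/m)$ to $\dot\rho$.

Let $\nu(t)\ge c$ be the fraction of on neurons. For $\pi\in\{100,110,011,001\}$, let $\mu_\pi(t)$ be the fraction with pattern $\pi$ and no zero preactivation. Then

$$\dot\rho=-\nu\Gamma\rho-\sum_\pi\mu_\pi\,\pi\pi^\top\rho+\tilde O(\theta^3),\qquad\Gamma\rho=F_1(\beta,1,\beta)+\theta^2(\rho_3-\rho_1)(-1,0,1).\tag{18}$$

The sum $S=\rho_1+\rho_2+\rho_3=F_1+O(\theta^2)$ satisfies $\dot S=-3\nu S+\tilde O(\theta)$. So $S=\tilde O(\theta)$ for $t\ge t_0:=\ell^2$.

Put $P=\rho_1-\rho_2$ and $Q=\rho_3-\rho_2$. Put also $\mu_P=\mu_{100}+\mu_{011}$ and $\mu_Q=\mu_{001}+\mu_{110}$. For $t\ge t_0$, equation (18) gives

$$\begin{aligned}\dot P&=-\mu_P\Big(\frac{2P-Q}3+\tilde O(\theta)\Big)-\nu\theta^2(P-Q)+\tilde O(\theta^3),\\ \dot Q&=-\mu_Q\Big(\frac{2Q-P}3+\tilde O(\theta)\Big)-\nu\theta^2(Q-P)+\tilde O(\theta^3).\end{aligned}\tag{19}$$

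*Step 2: a potential function.* Let

$$V=\max\Big\{|P+Q|,\ \ \tfrac32|P|+\xi Y,\ \ \tfrac32|Q|+\xi Y\Big\}.$$

We claim that $\dot V\le\tilde O(\theta^3)$ at almost every $t\ge t_0$ with $V\ge Y$. Almost everywhere, $\dot V$ equals the derivative of a term attaining the maximum. The system (19) is symmetric under exchanging $P$ and $Q$ and under changing both signs. So there are two cases.

- Suppose $V=\frac32Q+\xi Y$. Then $Q\ge Y/2$ and $P\le Q/2+\xi Y\le Q$. The first two terms of $\dot Q$ are nonpositive.
- Suppose $V=P+Q$. Then $2P-Q$ and $2Q-P$ are both at least $2\xi Y$, which dominates $\tilde O(\theta)$. The terms with $\mu_P$ and $\mu_Q$ are nonpositive, and the terms with $\nu$ cancel.

This proves the claim.

*Step 3: an early decrease.* Let $t_1=c_1\ell^{-10}/\theta$. Choose the constant $c_1$ so small that every neuron moves by at most $\theta/10$ before $t_1$. On $[0,t_1]$ we then have $\sum_\pi\mu_\pi=O(\theta)$. We also have $\mu_Q\ge c\theta$, because neurons starting with $1\le v\le2$ and $-0.6\theta\le b\le-0.4\theta$ keep the pattern $001$.

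By (18), $P$ and $Q$ move at speed $O(\theta)$ on $[0,t_1]$. They start within $O(\theta)$ of $(2-\xi)Y$ and $(4+\xi)Y$. Therefore $V(t_0)\le(6+3\xi)Y$, and $(P,Q)=(2Y,4Y)+o(1)$ until $t_1$.

On $[t_0,t_1]$ one of the two listed cases holds, with $2Q-P\ge Y$. So (19) gives $\dot V\le-c\theta$ there. Since $\xi=\ell^{-12}$, we get $V(t_1)\le6Y-c\ell^{-10}$. By Step 2, $V$ can afterwards exceed this bound by at most $\tilde O(\theta^3)T_0=\tilde O(\theta)$. Hence

$$|z^\top y-\kappa|=|P+Q|+O(\theta^2)\le6Y-c\ell^{-10}\qquad\text{on }[t_1,T_0].$$

Finally, Lemma 3.2 gives a time in $[t_1,T_0]$ at which $\|F\|^2\le C/T_0$. At that time $\|\rho^\perp\|^2\le C\ell^{-12}$, and (2) gives

$$L_1\le L_*-c\ell^{-10}+C\ell^{-12}<L_*.$$

Since $L_1$ is nonincreasing, $L_1(T_0)<L_*$. ∎
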